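# Stein's Paradox on the Fairness–Accuracy Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who serves two groups with one linear predictor can target a point on the fairness–accuracy (FA) frontier by weighted least squares. In three or more dimensions, shrinkage lowers her weighted risk at every parameter. We ask when this gain can be shared, so that neither group is ever worse off. For Gaussian fixed-design regression with arbitrary group covariances, we give a complete answer. Such an improvement exists at the two endpoints of the frontier if and only if $d\ge3$, and at pooled least squares if and only if $d\ge7$. At every other welfare weight, none exists in any dimension. With $K$ groups, pooled least squares cannot be improved when $d\le4K-2$, and this bound is sharp for simultaneously diagonalizable covariances. For two groups with equal covariances, we give an explicit improvement that, in high dimension, reduces both groups' excess risk at the shrinkage target by a factor of order $d$.

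## 1 Introduction

Consider a lender who must score all applicants with the same model. She learns that shrinking her regression coefficients would lower the average prediction error, whatever the true coefficients are. Before switching, she wants to know who receives the reduction. A lower average is compatible with a much higher error for one group.

Fallah, Jordan and Ulichney (2025) provide a setting for this question. Their planner places weights $\lambda$ and $1-\lambda$ on two groups, which selects a point on the FA frontier of Liang et al. (2026). They show that least squares estimators of this point are minimax for the weighted excess risk, exactly or up to constants. They also show that each group's risk contains a signed term, linear in the estimator's bias, which cancels in the weighted objective.

This term is an obstacle to shrinkage. Stein's improvement requires bias, and bias moves risk from one group to the other. We therefore ask: *can least squares be replaced by an estimator that is better for both groups, at every value of the parameters?* We call such an estimator a Pareto improvement. We work with fixed designs and Gaussian noise of known variance, and we allow all estimators.

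Our first contribution is a complete answer for two groups. Let $\lambda^\star$ be the red group's share of the total precision. With equal noise levels, it is the sample share, and the corresponding estimator is ordinary least squares on the pooled data. For any two covariance matrices, the answer is as follows.

| Welfare weight | A Pareto improvement exists |
|---|---|
| $\lambda\in\{0,1\}$ | if and only if $d\ge3$ |
| $\lambda=\lambda^\star$ | if and only if $d\ge7$ |
| any other $\lambda$ | never |

The middle row is the main result. In dimensions three to six, pooled least squares is inadmissible for the planner, yet every replacement harms one of the groups at some parameter.

Our second contribution explains the number seven. With $K$ groups and simultaneously diagonalizable covariances, the critical dimension is $4K-1$. Stein's threshold is thus the first term of the sequence $3,7,11,\dots$. The impossibility half holds for arbitrary covariances, even if the groups' coefficients are known to be arbitrarily close.

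Third, we examine what an improvement can deliver. In high dimension, its gain can be of the same order as that of the James–Stein estimator. If it must also never widen the gap between the groups, it is impossible with equal covariances, but possible from dimension seven for a class of unequal ones.

### 1.1 Related work

For a single quadratic loss, the usual estimator of a normal mean is admissible exactly when $d\le2$ (Stein, 1956; James and Stein, 1961; Berger, 1976). This result gives the improvement in the planner's weighted risk. Efron and Morris (1972) study how to limit the harm that shrinkage does to individual coordinates.

The closest earlier work is that of Brown (1975) and Shinozaki (1980), who seek one estimator that dominates under a whole class of quadratic losses. Their losses share a target. Our groups have different unknown targets, which creates the signed term and changes the threshold even when the loss matrices are equal. Brown (1980) shows that the critical dimension can also move for a single loss with parameter-dependent weights. To our knowledge, the thresholds $7$ and $4K-1$ are new.

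A related literature uses shrinkage to borrow strength across populations. Green and Strawderman (1991) shrink an unbiased estimator toward a possibly biased one, and our endpoint construction adapts their idea. Jing et al. (2026) develop multi-source shrinkage for one target population. Davis and Hector (2026) reduce total risk using a separate estimate for each group. Han, Banerjee and Sun (2026) study a shared predictor and obtain a population-level no-harm guarantee relative to a fixed baseline. We instead compare estimation procedures for a shared predictor, group by group and at every parameter.

Several of our tools are classical. Theorem 1 is a short application of the Bayes method for admissible linear estimators (Cohen, 1965; Rao, 1976). The proof of Theorem 2(a) follows the limiting-prior approach of Blyth (1951), and it treats the boundary dimension by the test-function argument familiar from Mitidieri and Pohozaev (2001). The new ingredients are the group-specific priors of Lemma 2 and the multiscale construction of Lemma 3.

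Section 2 sets up the problem. Sections 3 and 4 treat weights different from and equal to $\lambda^\star$. Section 5 adds the disparity requirement, and Section 6 concludes. All proofs are in Appendix A.

## 2 Framework

### 2.1 Linear model and estimators

There are $K\ge2$ groups. From group $g$ we observe
$$Y_g=X_g\beta_g+\varepsilon_g,\qquad \varepsilon_g\sim N(0,\sigma_g^2I_{n_g}),$$
independently across groups. The design $X_g\in\mathbb R^{n_g\times d}$ is fixed, $\Sigma_g=X_g^\top X_g/n_g$ is positive definite, and $\sigma_g^2>0$ is known. The parameter $(\beta_1,\dots,\beta_K)$ is unrestricted. The risk of a common coefficient vector $\beta$ in group $g$ is
$$\mathcal R_g(\beta)=\sigma_g^2+\|\beta-\beta_g\|_{\Sigma_g}^2 .$$
This is the usual fixed-design prediction risk. It is also the population risk when each design matches the second moments of its population.

Put $v_g=\sigma_g^2/n_g$. The groupwise least squares estimator is $\hat\beta_g\sim N(\beta_g,v_g\Sigma_g^{-1})$. For weights $\lambda_g\ge0$ summing to one, let
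$$\Sigma_\lambda=\sum_g\lambda_g\Sigma_g,\qquad \hat\beta_\lambda=\Sigma_\lambda^{-1}\sum_g\lambda_g\Sigma_g\hat\beta_g .$$
In this model, both the known-covariance and the unknown-covariance estimator of Fallah et al. equal $\hat\beta_\lambda$. The *pooling weights* are
$$\lambda_g^\star=v/v_g,\qquad v=\Big(\sum_g v_g^{-1}\Big)^{-1}.$$
When $K=2$, we label the groups $r,b$ and write $\lambda$ for $\lambda_r$.

### 2.2 Pareto improvements

An estimator $\delta$ is any measurable function of the data with values in $\mathbb R^d$. Write $\bar{\mathcal R}_g(\delta)=\mathbb E\,\mathcal R_g(\delta)$.

**Definition 1.** An estimator $\delta$ is a *Pareto improvement* on $\hat\beta_\lambda$ if $\bar{\mathcal R}_g(\delta)\le\bar{\mathcal R}_g(\hat\beta_\lambda)$ for every group and every parameter, with at least one strict inequality. It is a *strict* Pareto improvement if all these inequalities are strict.

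### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|x\|_A^2=x^\top Ax$. Throughout, $m=K-1$. The columns of $\eta\in\mathbb R^{d\times m}$ are $\eta_1,\dots,\eta_m$, and $\eta^\alpha$ is a monomial in its entries. The divergence of a field $F(x,\eta)$ is always taken in the first argument. Positive constants $c,C$ may change between lines and, unless stated otherwise, may depend on the known model quantities.

## 3 Estimation Away from the Pooling Weights

The product $\lambda_gv_g$ compares a group's welfare weight with the precision of its data. When these products differ, the most overweighted group has a reason to reject any change of estimator.

**Theorem 1.** *Suppose all $\lambda_g>0$ and $\lambda\ne\lambda^\star$. Let $h$ maximize $\lambda_gv_g$. In every dimension, an estimator with $\bar{\mathcal R}_h(\delta)\le\bar{\mathcal R}_h(\hat\beta_\lambda)$ at all parameters equals $\hat\beta_\lambda$ almost surely.*

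The proof exhibits a proper prior under which $\hat\beta_\lambda$ is the posterior mean of $\beta_h$. For example, suppose the noise levels are equal and the planner weights a minority above its sample share. Then every different estimator harms that minority at some parameter.

The endpoints behave differently. At $\lambda=1$, shrinking $\hat\beta_r$ toward $\hat\beta_b$ gives the red group a Stein gain and also moves the predictor toward the blue group's optimum.

**Proposition 1.** *Let $K=2$ and $\lambda\in\{0,1\}$. A strict Pareto improvement exists if $d\ge3$. No Pareto improvement exists if $d\le2$.*

Both results are proved in Appendix A.2.

## 4 Estimation at the Pooling Weights

In this section $\lambda=\lambda^\star$. The proofs are in Appendix A.3.

### 4.1 Groupwise risk decomposition

Apply the change of coordinates $\beta\mapsto v^{-1/2}\Sigma_\lambda^{1/2}\beta$, and let $Z_g$ and $\theta_g$ be the images of $\hat\beta_g$ and $\beta_g$. Define
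$$S_g=\Sigma_\lambda^{-1/2}\Sigma_g\Sigma_\lambda^{-1/2},\qquad T=\sum_g\lambda_gS_gZ_g,\qquad U_g=S_g(Z_g-T).$$
Thus $T$ is the image of $\hat\beta_\lambda$, and $U_g$ measures group $g$'s disagreement with it. Write $\mu=\mathbb ET$ and $\eta_g=\mathbb EU_g$, and collect the first $m$ disagreements in matrices $U,\eta\in\mathbb R^{d\times m}$. We have
$$\sum_g\lambda_gS_g=I_d,\qquad \sum_g\lambda_g\eta_g=0. \tag{1}$$
For any $d\times m$ matrix, we define a $K$th column by the second relation.

**Proposition 2.** *The statistics $T\sim N(\mu,I_d)$ and $U\sim N(\eta,\Omega)$ are independent, $\Omega$ is known and nonsingular, and $(\mu,\eta)$ ranges over $\mathbb R^d\times\mathbb R^{d\times m}$. Write an estimator in the new coordinates as $T+f$, and let $G(\mu,\eta)=\mathbb Ef$. Wherever $\mathbb E\|f\|^2<\infty$, its risk in group $g$ minus that of $\hat\beta_\lambda$ equals $v\Delta_g$, where*
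$$\Delta_g=\mathbb E\|f\|_{S_g}^2-2\mathcal H_gG,\qquad \mathcal H_gG:=\eta_g\cdot G-\operatorname{div}(S_gG). \tag{2}$$

The divergence is the usual Stein gain, and $\eta_g\cdot G$ is the transfer between groups. If $f$ depends only on $T$, then $\Delta_g$ is affine in $\eta$. Any biased rule of this kind, including James–Stein, can therefore harm a group by an arbitrarily large amount.

### 4.2 The critical dimension

**Theorem 2.** *Let $\lambda=\lambda^\star$.*

*(a) Suppose $d\le4K-2$, and fix $\epsilon>0$. Suppose $\bar{\mathcal R}_g(\delta)\le\bar{\mathcal R}_g(\hat\beta_\lambda)$ for every $g$ at all parameters with $\max_{g,h}\|\beta_g-\beta_h\|\le\epsilon$. Then $\delta=\hat\beta_\lambda$ almost surely. In particular, no Pareto improvement exists.*

*(b) Suppose there are nonzero vectors $u_1,\dots,u_{4K-1}$ with $u_i^\top\Sigma_gu_j=0$ for all $i\ne j$ and all $g$. Then a strict Pareto improvement exists. Such vectors exist if $d\ge4K-1$ and the $\Sigma_g$ are simultaneously diagonalizable by congruence. They exist for arbitrary covariances if $d>K(4K-2)$.*

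Two positive definite matrices are always simultaneously diagonalizable by congruence. Together with Section 3, this gives the full classification.

**Corollary 1.** *Let $K=2$, with arbitrary covariances, noise levels and sample sizes. A Pareto improvement on $\hat\beta_\lambda$ exists if and only if either $\lambda\in\{0,1\}$ and $d\ge3$, or $\lambda=\lambda^\star$ and $d\ge7$.*

**Why seven?** The following heuristic guides both proofs. At distance $R$ from the shrinkage target, a bias of size $a$ yields a Stein gain of order $a/R$. Once $\|\eta\|\gg1/R$, the transfer exceeds this gain unless the bias is nearly orthogonal to $\eta$. The bias must therefore respond to disagreements far below the noise level.

The cheapest way to do so uses the matrix $\|\eta\|^2I_d-\eta\eta^\top$ with a coefficient of order $R^2a$. Estimating this term costs variance of order $R^4a^2$. The gain covers the cost only if $a\lesssim R^{-5}$. A field that decays this fast can have negative divergence everywhere only if $d-1>5$. With $K$ groups, the quadratic is replaced by a Gram determinant of degree $2m$, and the condition becomes $d-1>4m+1$.

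### 4.3 Size of the improvement

For two groups with equal covariances, the improvement can be written down. Let
$$D=\sqrt{\lambda(1-\lambda)}\,(Z_r-Z_b),\qquad \kappa^2=\max\Big\{\frac{\lambda}{1-\lambda},\frac{1-\lambda}{\lambda}\Big\},\qquad \gamma(x)=\min\Big\{1,\frac d{\|x\|^2}\Big\}.$$
For $0<t\le1/5$, define
$$A_t(u)=(1+t)^2(\|u\|^2I_d-uu^\top)-(1+t)(d-1)I_d,$$
$$f_t=-(1+t)^{d/2}e^{-t\|D\|^2/2}\Big[\gamma(T)^3\,T+\frac{16\kappa^2}{d}\,\gamma(T)^2A_t(D)\,T\Big].$$

**Proposition 3.** *Let $K=2$, $\Sigma_r=\Sigma_b$ and $\lambda=\lambda^\star$.*

*(a) For every $d\ge7$, $T+\epsilon f_t$ is a strict Pareto improvement for all sufficiently small $\epsilon>0$.*

*(b) There are $M,C,d_0$, depending only on $\kappa$, such that $T+f_{M/d}$ is a strict Pareto improvement for all $d\ge d_0$. At $\beta_r=\beta_b=0$, each group's risk under this estimator is at most $\sigma_g^2+Cv$, compared with $\sigma_g^2+dv$ under pooled least squares.*

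The corresponding James–Stein value is $\sigma_g^2+2v$. Protecting both groups therefore preserves the order of the gain in high dimension. By translation, the origin can be replaced by any fixed target.

## 5 Fairness–Accuracy Improvements

The FA order also penalizes disparity. We apply it to expected risks.

**Definition 2.** For $K=2$, a Pareto improvement $\delta$ is an *FA improvement* if, at every parameter,
$$|\bar{\mathcal R}_r(\delta)-\bar{\mathcal R}_b(\delta)|\le|\bar{\mathcal R}_r(\hat\beta_\lambda)-\bar{\mathcal R}_b(\hat\beta_\lambda)|.$$

**Proposition 4.** *Let $K=2$.*

*(a) If $\Sigma_r=\Sigma_b$ and $\lambda\in(0,1)$, no FA improvement exists in any dimension.*

*(b) Suppose $\lambda=\lambda^\star$, $\sigma_r\ge\sigma_b$ and $\Sigma_b\prec\Sigma_r\preceq\big(\frac{1-\lambda}{\lambda}\big)^2\Sigma_b$. Then an FA improvement exists if and only if $d\ge7$. In that case, both risks and their gap can be strictly reduced at every parameter.*

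The proof is in Appendix A.4. With equal noise levels, the covariance condition in (b) reads $\Sigma_b\prec\Sigma_r\preceq(n_b/n_r)^2\Sigma_b$. It describes a minority whose covariates are more dispersed than the majority's.

## 6 Conclusion

Whether shrinkage can benefit every group depends on the welfare weights and the number of groups. For positive weights, it is possible only at pooled least squares. There, each additional group raises the critical dimension by four when the covariances are simultaneously diagonalizable.

Two questions are not settled here. For $K\ge3$ and general covariances, Theorem 2 leaves open the range $4K-1\le d\le K(4K-2)$. Also, our risks are for a fixed design. Averaging over a random design gives a different dominance order, for which we make no claim.

## Appendix A: Proofs

### A.1 Auxiliary results

The first lemma is the source of the degree $2m$.

**Lemma 1.** *Let $P:\mathbb R^{d\times m}\to\mathbb R^d$ be a polynomial of degree less than $2m$ with $\eta^\top P(\eta)\equiv0$. Then $P$ has mean zero on the unit ball of $\mathbb R^{d\times m}$.*

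*Proof.* If $d\le m$, almost every $\eta$ has rank $d$, so $P=0$. Let $d>m$, and let $y$ be the mean of $P$. Using Haar probability measure on the orthogonal group, set
$$B(\eta)=\int_{O(d)}O^\top P(O\eta)\,y^\top O\,dO .$$
This matrix polynomial has degree less than $2m$. It satisfies $\eta^\top B(\eta)=0$ and $B(O\eta)=OB(\eta)O^\top$. The mean of $\operatorname{Tr}B$ on the ball is $\|y\|^2$, so it suffices to show that $B=0$.

Fix an invertible $m\times m$ matrix $Y$. For $t\in\mathbb R^m$, let $\eta(t)$ have top block $\operatorname{diag}(t)Y$ and zeros below. If all $t_i\ne0$, the first $m$ rows of $B(\eta(t))$ vanish. Moreover, $B(\eta(t))$ commutes with $\operatorname{diag}(I_m,O')$ for every $O'\in O(d-m)$. Hence
$$B(\eta(t))=q(t)\operatorname{diag}(0_m,I_{d-m}),$$
where $q$ is a polynomial of degree less than $2m$. By continuity this holds for all $t$.

Equivariance under a sign change of coordinate $i$ shows that $q$ is even in $t_i$. When $t_i=0$, exchanging coordinates $i$ and $d$ fixes $\eta(t)$, which forces $q(t)=0$. Thus $\prod_it_i^2$ divides $q$, and the degree bound gives $q=0$.

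Every matrix of rank $m$ has the form $O\eta(1,\dots,1)$ for some $O$ and $Y$. These matrices are dense, so $B=0$. ∎

Fix a smooth function $\pi:\mathbb R^d\to(0,1]$ equal to $1$ for $\|x\|\le1$ and to $e^{-\|x\|}$ for $\|x\|\ge2$. Each derivative of $\pi$ is bounded in absolute value by a multiple of $\pi$. The next lemma constructs one prior for each group so that the linear terms in (2) cancel to high order.

**Lemma 2.** *There are a uniform distribution $p$ on a centred ball in $\mathbb R^{d\times m}$ and smooth functions $\pi_1(x,\zeta),\dots,\pi_K(x,\zeta)$ with the following properties. Write*
$$J=\sum_g\big(\pi_g\zeta_g+S_g\nabla_x\pi_g\big).$$

1. *On $\mathbb R^d\times\operatorname{supp}p$, we have $\pi_g\ge c\pi$ and $\pi_g+\|\nabla_x\pi_g\|\le C\pi$.*
2. *$J(x,\zeta)=0$ when $\|x\|<1$.*
3. *$\int J(x,\zeta)\cdot P(\zeta)\,p(d\zeta)=0$ for every $x$ and every vector polynomial $P$ of degree less than $2m$.*

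*Proof.* Let $p_1$ be uniform on the unit ball. Let $\mathcal P\subset L^2(p_1)$ be the space of polynomials in $\xi\in\mathbb R^{d\times m}$ of degree at most $2m$.

On vector polynomials of degree less than $2m$, Lemma 1 says that $P\mapsto\int P\,dp_1$ vanishes on the kernel of $P\mapsto\xi^\top P\in\mathcal P^m$. By finite-dimensional linear algebra, there are $q_1,\dots,q_m\in\mathcal P^d$ such that
$$\int P\,dp_1=\sum_{j=1}^m\int q_j\,(\xi_j\cdot P)\,dp_1\qquad(\deg P<2m). \tag{3}$$

On smooth $\mathcal P$-valued functions of $x$, define
$$\mathcal N=\sum_{i\le d,\ j\le m}(S_j\nabla_x)_i\,\frac{\partial}{\partial\xi_{ij}},\qquad \mathcal E=e^{\tau\mathcal N},$$
where $\tau\in(0,1]$ will be chosen below. The exponential is a finite sum because $\mathcal N$ lowers the degree in $\xi$. The commutator of $\mathcal N$ with multiplication by $\xi_{ij}$ is $(S_j\nabla_x)_i$, which commutes with $\mathcal N$. Consequently, for a field $P(x,\xi)$ of degree less than $2m$ in $\xi$ and for $j\le m$,
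$$\xi_j\cdot\mathcal EP=\tau\,\mathcal E\mathcal H_j^\tau P,\qquad \mathcal H_g^\tau P:=\tau^{-1}\xi_g\cdot P-\operatorname{div}(S_gP). \tag{4}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product for $dx\,p_1(d\xi)$. Let $\mathcal E^*$ be the formal adjoint of $\mathcal E$ on $\mathcal P$-valued functions. It is obtained by changing the sign of $\nabla_x$ and replacing each $\partial/\partial\xi_{ij}$ by its adjoint on the finite-dimensional space $\mathcal P$. Set
$$w_0=\mathcal E^*\pi,\qquad w_j=\tau\,\mathcal E^*(q_j\cdot\nabla\pi)\ \ (1\le j\le m),\qquad w_K=0,$$
and $\tilde\pi_g=\lambda_gw_0-w_g$.

For $P$ as above with compact support in $x$, integration by parts, (3) and (4) give
$$\langle w_0,-\operatorname{div}P\rangle=\langle\nabla\pi,\mathcal EP\rangle=\sum_{j=1}^m\langle q_j\cdot\nabla\pi,\ \xi_j\cdot\mathcal EP\rangle=\sum_{j=1}^m\langle w_j,\mathcal H_j^\tau P\rangle .$$
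By (1), $\sum_g\lambda_g\mathcal H_g^\tau P=-\operatorname{div}P$. Therefore
$$\sum_g\langle\tilde\pi_g,\mathcal H_g^\tau P\rangle=0. \tag{5}$$

The difference $\tilde\pi_g-\lambda_g\pi$ is a finite sum of terms. Each is a positive power of $\tau$, times a fixed polynomial in $\xi$, times a derivative of $\pi$ of positive order. For $\|\xi\|\le1$, this difference and its $x$-gradient are thus bounded by $C\tau\pi$, with $C$ independent of $\tau$. They vanish for $\|x\|<1$.

Choose $\tau$ small, let $p$ be uniform on the ball of radius $1/\tau$, and put $\pi_g(x,\zeta)=\tilde\pi_g(x,\tau\zeta)$. Property 1 follows. For $\|x\|<1$ we have $J=\sum_g\lambda_g\zeta_g=0$, which is property 2. For property 3, apply (5) to a test function of $x$ times a vector polynomial, and integrate by parts. ∎

The last lemma constructs the bias of an improving estimator.

**Lemma 3.** *Let $d\ge4m+3$. Consider finitely many operators of the form*
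$$\mathcal HF=(\eta a)\cdot F-\operatorname{div}(SF),$$
*with $a\in\mathbb R^m$ and $S$ diagonal and positive definite. There is a field $F(x,\eta)=\sum_{|\alpha|\le2m}F_\alpha(x)\eta^\alpha$ whose coefficients are $C^1$ with bounded gradients, such that for each of these operators and all $x,\eta$,*
$$\|F_\alpha(x)\|\le C(1+\|x\|)^{-2m-1},\qquad \mathcal HF(x,\eta)\ge(1+\|x\|)^{-4m-2}.$$

*Proof.* Let $Q=[-1,1]^d$ and
$$W(\eta)=\det(I_d+\eta\eta^\top)=\sum_{\mathcal I\subset\{1,\dots,d\},\ |\mathcal I|\le m}\det\big((\eta\eta^\top)_{\mathcal I\mathcal I}\big)\ge1 .$$
For a positive diagonal matrix $L$, define
$$\Phi_L(x,\eta)=W(L\eta)\,\mathbf 1_{LQ}(x),\qquad (\mathcal T_LF)(x,\eta)=LF(L^{-1}x,L\eta).$$
Because $S$ and $L$ are diagonal,
$$(\mathcal H\mathcal T_LF)(x,\eta)=(\mathcal HF)(L^{-1}x,L\eta),\qquad \Phi_{L'}(L^{-1}x,L\eta)=\Phi_{LL'}(x,\eta). \tag{6}$$
We create a gain on $Q$ and spread the resulting deficit over larger boxes, one coordinate at a time.

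**Step 1: one coordinate.** Fix $i$ and $N\ge1$. Let $M_i$ be diagonal, with entry $2N$ in position $i$ and entry $2$ elsewhere. Write $W=W_0+W_1$, where $W_0$ collects the terms with $i\notin\mathcal I$. All terms are nonnegative, so $W(M_i\eta)\ge W_0+N^2W_1$. Hence
$$\max\big\{W_0/N,\ \sqrt{W_0W_1},\ W_1\big\}\le W(M_i\eta)/N. \tag{7}$$

Let $z(\eta)=W(\eta)(I_d+\eta\eta^\top)^{-1}e_i$. This is a column of the adjugate matrix, so it is a polynomial and $z_i=W_0$. Its degree is at most $2m$, since $\|z\|\le W$. Taking the inner product of $(I_d+\eta\eta^\top)z=We_i$ with $z$ gives
$$\sum_{k\ne i}z_k^2+\|\eta^\top z\|^2=WW_0-W_0^2=W_0W_1. \tag{8}$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set
$$\omega(x)=\arctan(x_i)\,\chi(x_i/N)\prod_{k\ne i}\chi(x_k).$$
This function is supported in $M_iQ$. It and its gradient are bounded uniformly in $N$, and
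$$\partial_i\omega\ge\tfrac12\mathbf 1_Q-(C/N)\mathbf 1_{M_iQ}.$$
Let $s_0$ be the smallest diagonal entry among the matrices $S$, and put $F^{(i)}=-(2/s_0)\,\omega z$. Then
$$\mathcal HF^{(i)}=\frac2{s_0}\Big[S_{ii}W_0\,\partial_i\omega+\sum_{k\ne i}S_{kk}z_k\,\partial_k\omega-\omega\,a\cdot\eta^\top z\Big].$$
By (8), this is at least $W_0\mathbf 1_Q-C(W_0/N+\sqrt{W_0W_1})\mathbf 1_{M_iQ}$. Writing $W_0=W-W_1$ in the first term and using (7), we obtain
$$\mathcal HF^{(i)}\ge\Phi_I-(C_0/N)\,\Phi_{M_i}, \tag{9}$$
where $C_0$ does not depend on $N$, on $i$, or on the operator in the family.

**Step 2: all coordinates.** Put $L_0=I$ and $L_i=M_1\cdots M_i$, so that $L_d=\rho I$ with $\rho=2^dN$. The field
$$\bar F=\sum_{i=1}^d(C_0/N)^{i-1}\,\mathcal T_{L_{i-1}}F^{(i)}$$
is supported in $\rho Q$. By (6) and (9), the lower bounds telescope:
$$\mathcal H\bar F\ge\Phi_I-(C_0/N)^d\,\Phi_{\rho I}.$$
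Let $\vartheta=\rho^{-4m-2}$. Since $d>4m+2$, we can fix $N$ so large that $(C_0/N)^d\le\vartheta/2$.

**Step 3: all scales.** Set $F=\sum_{j\ge0}\vartheta^j\,\mathcal T_{\rho^jI}\bar F$. In the $j$th term, each coefficient is supported in $\rho^{j+1}Q$. That coefficient and its gradient are bounded by
$$C\vartheta^j\rho^{j(2m+1)}=C\rho^{-j(2m+1)}.$$
The coefficients therefore converge in $C^1$. Summing over those $j$ with $x\in\rho^{j+1}Q$ gives the stated decay. Finally,
$$\mathcal HF\ge\sum_{j\ge0}\vartheta^j\Big(\Phi_{\rho^jI}-\frac\vartheta2\Phi_{\rho^{j+1}I}\Big)\ge\frac12\sum_{j\ge0}\vartheta^j\Phi_{\rho^jI}\ge c(1+\|x\|)^{-4m-2}.$$
The series converge because $\Phi_{\rho^jI}\le\rho^{2mj}W$. The last step keeps only the least $j$ with $x\in\rho^jQ$. Dividing $F$ by $c$ completes the proof. ∎

### A.2 Proofs from Section 3

The data distributions at different parameters have the same null sets, so "almost surely" does not depend on the parameter.

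#### Proof of Theorem 1

Put $a_g=\lambda_gv_g$. These numbers are not all equal, so
$$H=\sum_g\lambda_g(a_h-a_g)\Sigma_g\succ0 .$$
Consider the prior $\beta_g=a_g\xi$ for all $g$, where $\xi\sim N(0,H^{-1})$. The posterior precision of $\xi$ is
$$H+\sum_g\frac{a_g^2}{v_g}\Sigma_g=a_h\Sigma_\lambda ,$$
and its posterior mean is
$$(a_h\Sigma_\lambda)^{-1}\sum_g\frac{a_g}{v_g}\Sigma_g\hat\beta_g=\hat\beta_\lambda/a_h .$$
Thus $\hat\beta_\lambda$ is the posterior mean of $\beta_h$, and its Bayes risk for group $h$ is finite. The Bayes risk of $\delta$ exceeds it by $\mathbb E\|\delta-\hat\beta_\lambda\|_{\Sigma_h}^2$, computed under the marginal law of the data. The hypothesis forces this quantity to vanish. ∎

#### Proof of Proposition 1

By symmetry take $\lambda=1$, so that $\hat\beta_\lambda=\hat\beta_r$.

Let $d\le2$. By Stein (1956), $Z\sim N(\theta,I_d)$ is admissible for $\theta$ under squared error loss. By strict convexity, any estimator with risk at most $d$ everywhere, even a randomized one, equals $Z$ almost surely. Fix $\beta_b$, whiten $\hat\beta_r$, and treat the remaining data as independent randomization. It follows that an estimator that is never worse for group $r$ equals $\hat\beta_r$.

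Let $d\ge3$, and put $V_g=v_g\Sigma_g^{-1}$. Choose coordinates in which $V_r+V_b=I_d$ and both matrices are diagonal. Then $D=\hat\beta_r-\hat\beta_b\sim N(\beta_r-\beta_b,I_d)$. Let $\tau\in(0,1)$ be half the smallest eigenvalue of $V_r$, and set
$$q(x)=\frac1{2/\tau+\|x\|^2},\qquad \psi(x)=q(x)\,x,\qquad \delta=\hat\beta_r-\epsilon\psi(D).$$
By Gaussian integration by parts, the risk of group $g$ changes by $\epsilon^2\mathbb E\|\psi(D)\|_{\Sigma_g}^2-2\epsilon B_g$, where
$$B_g=\mathbb E\operatorname{div}(V_r\Sigma_g\psi)(D)+(\beta_r-\beta_g)^\top\Sigma_g\,\mathbb E\psi(D).$$
Since $\|\psi\|^2\le q$, it suffices to show $B_g\ge c\,\mathbb Eq(D)$ for both groups and to take $\epsilon$ small.

For the red group, $B_r=v_r\,\mathbb E\operatorname{div}\psi(D)\ge v_r(d-2)\,\mathbb Eq(D)$.

For the blue group, rotational symmetry shows that $\mathbb E\psi(D)$ is a multiple of $\beta_r-\beta_b$. Pairing $x$ with $-x$ shows that the multiple is nonnegative. The second term of $B_b$ is therefore nonnegative, and so is at least $\tau$ times itself. By integration by parts, that term equals $\mathbb E[D^\top\Sigma_b\psi(D)-\operatorname{div}(\Sigma_b\psi)(D)]$. With $M=(V_r-\tau I_d)\Sigma_b$, we obtain
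$$B_b\ge\mathbb E\Big[q(D)\big(\operatorname{Tr}M-2q(D)\|D\|_M^2+\tau\|D\|_{\Sigma_b}^2\big)\Big]\ge\operatorname{Tr}(M)\,\mathbb Eq(D),$$
because $0\prec M\preceq\Sigma_b$ and $2q\le\tau$. ∎

### A.3 Proofs from Section 4

#### Proof of Proposition 2

In the new coordinates, $Z_g\sim N(\theta_g,(\lambda_gS_g)^{-1})$, and the risk of a vector $y$ in group $g$ is $\sigma_g^2+v\|y-\theta_g\|_{S_g}^2$. We have $\operatorname{Cov}(Z_g,T)=I_d=\operatorname{Cov}(T)$, so $T$ and $U$ are independent. The map $(Z_g)_g\mapsto(T,U)$ is a linear bijection. This proves the distributional claims.

Since $\theta_g-\mu=S_g^{-1}\eta_g$, expanding the square gives
$$\Delta_g=\mathbb E\|f\|_{S_g}^2+2\,\mathbb E[(T-\mu)^\top S_gf]-2\eta_g\cdot G .$$
The regression residuals are independent of $(T,U)$, and their law does not involve the parameter. Gaussian likelihood ratios and their derivatives are square integrable, so we may differentiate under the expectation. This gives $\partial_{\mu_i}G=\mathbb E[(T_i-\mu_i)f]$, and (2) follows. ∎

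#### Proof of Theorem 2(a)

The hypothesis gives $\epsilon_0\in(0,1]$ such that $\Delta_g\le0$ for all $g$, all $\mu$ and all $\|\eta\|\le\epsilon_0$. We work in this region. Put $V(\mu,\eta)=\mathbb E\|f\|^2$ and $V_0(\mu)=V(\mu,0)$. We show that $V_0$ vanishes.

**Preliminary bounds.** The risk of $T+f$ is finite, so $V<\infty$. By (1),
$$V+2\,\mathbb E[(T-\mu)\cdot f]=\sum_g\lambda_g\Delta_g\le0.$$
Cauchy–Schwarz gives $V\le4d$. Hence $G$ and $\nabla_\mu G$ are bounded. By (2), we also have
$$\mathcal H_gG\ge cV\quad\text{for every }g. \tag{10}$$

The likelihood ratio of $(\mu,\eta)$ to $(\mu,0)$ is
$$\ell_\eta=\exp\big(\langle\eta,\Omega^{-1}U\rangle-\tfrac12\langle\eta,\Omega^{-1}\eta\rangle\big),$$
so $G(\mu,\eta)=\mathbb E_{\mu,0}[f\ell_\eta]$. Each $\eta$-derivative of $\ell_\eta$ is bounded in $L^2$ for $\|\eta\|\le1$, uniformly in $\mu$. Let $P_\mu$ be the Taylor polynomial of $G(\mu,\cdot)$ at zero of degree $2m-1$. Taylor's theorem and Cauchy–Schwarz give
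$$\|G(\mu,\eta)-P_\mu(\eta)\|\le C\|\eta\|^{2m}\sqrt{V_0(\mu)}. \tag{11}$$

Take $p$, $\pi_g$ and $J$ from Lemma 2. Let $R\ge1$ be large enough that $\|\zeta\|/R\le\epsilon_0$ on the support of $p$. Since $p$ has mean zero, Jensen's inequality gives $\int\ell_{\zeta/R}\,p(d\zeta)\ge c$. Therefore
$$\int V(\mu,\zeta/R)\,p(d\zeta)\ge cV_0(\mu). \tag{12}$$
The constants here and below do not depend on $R$.

**Integration against the priors.** Let $A_R=\int\pi(\mu/R)V_0(\mu)\,d\mu$, which is finite. By (10), (12) and property 1 of Lemma 2,
$$
\begin{aligned}
cA_R&\le\sum_g\iint\pi_g(\mu/R,\zeta)\,(\mathcal H_gG)(\mu,\zeta/R)\,p(d\zeta)\,d\mu\\
&=\frac1R\iint J(\mu/R,\zeta)\cdot G(\mu,\zeta/R)\,p(d\zeta)\,d\mu .
\end{aligned}
$$
The equality is integration by parts. It is justified because $G$ and $\nabla_\mu G$ are bounded, while $\pi_g$ and $\nabla_x\pi_g$ decay exponentially.

By property 3, we may subtract $P_\mu(\zeta/R)$ from $G$ in the last integral. By property 2, only $\|\mu\|\ge R$ contributes. Using $\|J\|\le C\pi$, then (11), then Cauchy–Schwarz,
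$$
\begin{aligned}
A_R&\le CR^{-2m-1}\int_{\|\mu\|\ge R}\pi(\mu/R)\sqrt{V_0(\mu)}\,d\mu\\
&\le CR^{d/2-2m-1}\Big(\int_{\|\mu\|\ge R}\pi(\mu/R)V_0(\mu)\,d\mu\Big)^{1/2}.
\end{aligned}
\tag{13}
$$

**Passing to the limit.** The assumption $d\le4K-2=4m+2$ makes the exponent of $R$ nonpositive. Thus $A_R\le C\sqrt{A_R}$, and $A_R$ is bounded. Since $A_R\ge\int_{\|\mu\|\le R}V_0$, the function $V_0$ is integrable on $\mathbb R^d$.

The tail integral in (13) now tends to zero as $R\to\infty$. Hence $A_R\to0$ and $\int V_0=0$. So $V_0(\mu)=0$ for some $\mu$, which gives $f=0$ almost surely. ∎

#### Proof of Theorem 2(b)

**Existence of the vectors.** In the simultaneously diagonalizable case, take $4K-1$ vectors from a diagonalizing basis. For general covariances, choose the vectors one at a time. The vector $u_j$ must satisfy at most $K(j-1)\le K(4K-2)$ homogeneous linear equations. A nonzero choice exists when $d>K(4K-2)$.

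**Reduction to diagonal matrices.** The vectors $\Sigma_\lambda^{1/2}u_i$ are orthogonal with respect to every $S_g$. By (1), they are also orthogonal in the Euclidean sense. After a rotation, the leading $(4K-1)\times(4K-1)$ block of every $S_g$ is therefore diagonal.

Let $f$ take values in these coordinates and depend only on the corresponding rows of $T$ and $U$. Then (2) reduces to the same formula in dimension $4K-1$, and the retained part of $U$ is still a nondegenerate Gaussian. It thus suffices to treat $d\ge4m+3$ with all $S_g$ diagonal.

**Estimating monomials in $\eta$.** Set
$$\phi(u)=e^{-\langle u,\Omega^{-1}u\rangle/2},\qquad w(\eta)=e^{-\langle\eta,\Omega^{-1}\eta\rangle/4}.$$
Completing the square shows that, for every polynomial $q$,
$$\mathbb E[\phi(U)q(U)]=2^{-dm/2}\,w(\eta)\,\mathbb Eq(U'),\qquad U'\sim N(\eta/2,\Omega/2).$$
The map $q\mapsto\mathbb Eq(U')$ sends $u^\alpha$ to $2^{-|\alpha|}\eta^\alpha$ plus terms of lower degree. It is therefore a bijection on polynomials of degree at most $2m$. So there are polynomials $q_\alpha$ such that $e_\alpha=\phi q_\alpha$ satisfies
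$$\mathbb Ee_\alpha(U)=w(\eta)\,\eta^\alpha,\qquad \mathbb Ee_\alpha(U)^2\le Cw(\eta).$$
The inequality holds because $\phi q_\alpha^2$ is bounded, so that $e_\alpha^2\le C\phi$.

**The estimator.** Apply Lemma 3 to $\mathcal H_1,\dots,\mathcal H_K$, and define
$$f=\epsilon\sum_{|\alpha|\le2m}F_\alpha(T)\,e_\alpha(U). \tag{14}$$
By independence, $G=\epsilon\,w(\eta)\,\mathbb EF(T,\eta)$. The operators $\mathcal H_g$ take no derivatives in $\eta$, so
$$\mathcal H_gG=\epsilon\,w(\eta)\,\mathbb E(\mathcal H_gF)(T,\eta)\ge\epsilon\,w(\eta)\,\mathbb E(1+\|T\|)^{-4m-2}.$$
The decay of the coefficients gives
$$\mathbb E\|f\|^2\le C\epsilon^2\,w(\eta)\,\mathbb E(1+\|T\|)^{-4m-2}.$$
By (2), for every $g$ and every parameter,
$$\Delta_g\le(C\epsilon^2-2\epsilon)\,w(\eta)\,\mathbb E(1+\|T\|)^{-4m-2}. \tag{15}$$
The right side is negative when $0<\epsilon<2/C$. ∎

#### Proof of Proposition 3

Here $S_r=S_b=I_d$, and $D\sim N(\nu,I_d)$ is independent of $T$. Each $\eta_g$ is a scalar multiple of $\nu$, with coefficient at most $\kappa$ in absolute value. In this proof, $C$ and implied constants are absolute unless stated otherwise. Put $s=16\kappa^2/d$ and
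$$B(u)=\|u\|^2I_d-uu^\top,\qquad \phi(u)=(1+t)^{d/2}e^{-t\|u\|^2/2},\qquad w=e^{-t\|\nu\|^2/(2+2t)} .$$
Completing the square gives, for every polynomial $q$,
$$\mathbb E[\phi(D)q(D)]=w\,\mathbb Eq(D_1),\qquad \mathbb E[\phi(D)^2q(D)]=c_tw_2\,\mathbb Eq(D_2),$$
where
$$D_j\sim N\Big(\frac{\nu}{1+jt},\frac{I_d}{1+jt}\Big),\qquad c_t=\Big(1+\frac{t^2}{1+2t}\Big)^{d/2},\qquad w_2=e^{-t\|\nu\|^2/(1+2t)}.$$
Since $t\le1/5$, we have $w_2\le w\,e^{-t\|\nu\|^2/4}$.

**Gain.** We have $\mathbb EA_t(D_1)=B(\nu)$. Writing $\gamma=\gamma(x)$,
$$F(x):=\mathbb E[f_t\mid T=x]=-w\big(\gamma^3x+s\gamma^2B(\nu)x\big).$$
This field is bounded and Lipschitz in $x$. Direct differentiation gives, almost everywhere,
$$-\operatorname{div}F\ge w\big((d-6)\gamma^3+(d-5)s\gamma^2\|\nu\|^2\big).$$
Using $B(\nu)\nu=0$, $\gamma\|x\|^2\le d$ and the arithmetic–geometric mean inequality,
$$|\eta_g\cdot F|\le\kappa w\sqrt d\,\gamma^{5/2}\|\nu\|\le\frac d8\,w\big(\gamma^3+s\gamma^2\|\nu\|^2\big).$$
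For $d\ge7$, it follows that
$$\mathcal H_gF\ge(7d/8-6)\,w\gamma^3>0. \tag{16}$$

**Cost.** Write $u=(u_1,u')$ with $u'\in\mathbb R^{d-1}$. Then
$$A_t(u)e_1=\big((1+t)^2\|u'\|^2-(1+t)(d-1),\ \ -(1+t)^2u_1u'\big).$$
At $u=D_2$, the first coordinate has mean $O(\|\nu\|^2+dt)$ and variance $O(d+\|\nu\|^2)$. The remaining coordinates have total second moment $O\big((1+\|\nu\|^2)(d+\|\nu\|^2)\big)$. By rotation, for every $x$,
$$\mathbb E\|A_t(D_2)x\|^2\le C\|x\|^2\big(\|\nu\|^4+d\|\nu\|^2+d+d^2t^2\big). \tag{17}$$
The factor $e^{-t\|\nu\|^2/4}$ lets us replace $\|\nu\|^2$ by $C/t$ in this bound. Minkowski's inequality then gives
$$\mathbb E\big[\|f_t\|^2\mid T=x\big]\le\Lambda\,d\,w\gamma^3,$$
where
$$\Lambda=c_t\Big(1+C\kappa^2\sqrt{(dt)^{-2}+(dt)^{-1}+d^{-1}+t^2}\Big)^2 .$$
Combining this with (2) and (16), the estimator $T+\epsilon f_t$ satisfies
$$\Delta_g\le\big(\epsilon^2\Lambda d-\epsilon(7d/4-12)\big)\,w\,\mathbb E\gamma(T)^3 .$$
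This proves (a).

For (b), take $\epsilon=1$ and $t=M/d$. For fixed $M$, we have $c_t\to1$ as $d\to\infty$. Choosing first $M$ and then $d_0>48$ large enough gives $t\le1/5$ and $\Lambda\le3/2$ for all $d\ge d_0$. Hence $\Delta_g<0$ everywhere.

**Risk at the origin.** Let $\mu=\nu=0$ and $\gamma=\gamma(T)$. Decompose
$$T+f_t=(1-\gamma^3)T+(1-\phi(D))\gamma^3T-s\phi(D)\gamma^2A_t(D)T .$$
The second moment of the first term is at most $9\,\mathbb E(\|T\|^2-d)^2/d=18$. That of the second is at most $(c_t-1)d$. By (17), that of the third is at most $Cc_ts^2d(d+M^2)$. For $t=M/d$, all three are bounded by constants depending only on $\kappa$. In comparison, $\mathbb E\|T\|^2=d$. ∎

### A.4 Proofs from Section 5

#### Proof of Proposition 4

By Theorem 1, only $\lambda=\lambda^\star$ needs consideration. Here $\eta=\eta_r$ and $\eta_b=-\lambda\eta/(1-\lambda)$. The red risk minus the blue risk of $\hat\beta_\lambda$, divided by $v$, is
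$$\Gamma(\eta)=\frac{\sigma_r^2-\sigma_b^2}{v}+\operatorname{Tr}(S_r-S_b)+\eta^\top\Big(S_r^{-1}-\frac{\lambda^2}{(1-\lambda)^2}S_b^{-1}\Big)\eta .$$
For $T+f$, the same quantity is $\Gamma+\Delta_r-\Delta_b$.

(a) We have $S_r=S_b=I_d$. By (2), an FA improvement satisfies
$$\Big|\Gamma(\eta)-\frac{2\,\eta\cdot G(\mu,\eta)}{1-\lambda}\Big|\le|\Gamma(\eta)|.$$
Fix $\mu$, put $\eta=tG(\mu,0)$, and let $t\to0$ from a side on which $t\,\Gamma(0)\le0$. The left side equals
$$|\Gamma(0)|+\frac{2|t|\,\|G(\mu,0)\|^2}{1-\lambda}+O(t^2),$$
while the right side equals $|\Gamma(0)|+O(t^2)$. Hence $G(\mu,0)=0$ for every $\mu$. At $\eta=0$, (2) now reads $\Delta_g=\mathbb E\|f\|^2$. Since $\Delta_g\le0$, we get $f=0$ almost surely, which is not an improvement.

(b) For $d\le6$, apply Theorem 2(a). For $d\ge7$, rotate so that $S_r$ and $S_b$ are both diagonal, which is possible by (1). The hypotheses give
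$$\Gamma(\eta)\ge\operatorname{Tr}(S_r-S_b)>0\quad\text{for all }\eta .$$
Since $S_r-S_b\succ0$, the operator $\mathcal H_r-\mathcal H_b$ has the form allowed in Lemma 3. Apply that lemma to $\mathcal H_r$, $\mathcal H_b$ and $\mathcal H_r-\mathcal H_b$, and define $f$ by (14). The argument for (15) shows that, for small $\epsilon$, all three of $\Delta_r$, $\Delta_b$ and $\Delta_r-\Delta_b$ are negative everywhere.

The coefficients $F_\alpha$ and their gradients are bounded, and so is $w(\eta)$ times any polynomial. Thus $|\Delta_r-\Delta_b|\le C\epsilon$ uniformly in the parameter. For small $\epsilon$, we conclude that $0<\Gamma+\Delta_r-\Delta_b<\Gamma$ everywhere. ∎
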